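# A short proof of the oracle inequality for lasso type classifiers with a reject option

Claude

*Autonomous unpublished manuscript*

**Abstract:** We reprove Wegkamp's oracle inequality for $\ell_1$-penalized classifiers with a Lipschitz loss, with the same bound and a smaller admissible tuning parameter. One test function replaces the analysis of the Gram matrix, and one linear offset replaces the peeling argument. The loss need not be convex. The printed coherence condition lacks a normalizing factor; we restore it and show that the theorem is false without it.

## 1. Introduction

This note concerns binary classifiers that may abstain. Let $(X,Y)$ take values in $\mathcal X\times\{-1,+1\}$ and put $\eta(x)=\mathbb P\{Y=1\mid X=x\}$. A function $f:\mathcal X\to\mathbb R$ predicts $\operatorname{sgn} f(x)$ when $|f(x)|>\tau$ and abstains otherwise. An error costs 1 and an abstention costs $d\in(0,1/2]$, so the risk is

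$$R_\ell(f)=\mathbb P\{Yf(X)<-\tau\}+d\,\mathbb P\{|f(X)|\le\tau\}.\tag{1}$$

For $0\le\tau<1$ it is minimized by

$$f_0=\mathbf 1\{\eta>1-d\}-\mathbf 1\{\eta<d\}.\tag{2}$$

Wegkamp [14] estimates $f_0$ by a combination $\mathsf f_\lambda=\sum_{j=1}^M\lambda_jf_j$ of given functions, chosen to minimize

$$\frac1n\sum_{i=1}^n\phi(Y_i\mathsf f_\lambda(X_i))+2r_n|\lambda|_1\tag{3}$$

for a Lipschitz loss $\phi$. His main theorem bounds both the excess risk of the minimizer and its $\ell_1$-distance to a sparse oracle, on the event that $r_n$ exceeds a weighted empirical process $\widehat r$. A bound on $\widehat r$ then shows that this event is likely.

Section 2 states these results, and Section 2.2 explains a necessary correction to one hypothesis. We simplify both halves of the argument.

For the deterministic half, [14] follows [3]: it expands the Gram form in blocks, solves a quadratic inequality and applies Young's inequality twice. Later treatments pass through a cone condition and restricted eigenvalues [13, 15]. We apply the Cauchy–Schwarz inequality once, to an explicit function built from the signs of the error. This function is a simple instance of the inexact dual certificates of compressed sensing; see [4].

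For the random half, [14] cuts the parameter set into dyadic shells, proves a concentration bound on each and sums the probabilities. Related maximal inequalities appear in [15, Proposition B.2] and [2, Proposition 3]. Van de Geer [11, 12] avoids peeling by a localization that requires convexity. We subtract a multiple of the $\ell_1$-distance from the process and keep it inside the supremum during contraction. Hölder's inequality then treats all scales together. The contraction principle [5] is used in the form due to Meir and Zhang [9]. Carrying an offset through it is also a known idea: see [6] for quadratic offsets and [7] for a total variation penalty. Our contribution is to use it to bound the ratio $\widehat r$ directly.

Section 3 recovers the application to the generalized hinge loss of [1]. Section 4 contains the proofs. Apart from elementary inequalities, the only result used without proof is McDiarmid's inequality, and it is used once.

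## 2. Oracle inequalities for the excess risk

### 2.1. Preliminaries

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. Suppose that $\|f_j\|_\infty\le C_F$ for all $j$ and that $\phi:\mathbb R\to[0,\infty)$ is $C_\phi$-Lipschitz. Write $\widehat R_\phi(\lambda)$ for the average in (3) and $R_\phi(\lambda)$ for its expectation. As in [14], $f_0$ is assumed to minimize $\mathbb E[\phi(Yf(X))]$, so that

$$\Delta_\phi(\lambda)=R_\phi(\lambda)-\mathbb E[\phi(Yf_0(X))]\ge0 .$$

Fix $r_n>0$ and $0<C_\Lambda\le\infty$, and let $\widehat\lambda$ minimize (3) over $\Lambda=\{\lambda\in\mathbb R^M:|\lambda|_1\le C_\Lambda\}$. The main theorem of [14] has $C_\Lambda=\infty$, and finite values are needed in Section 3. Comparison with $\lambda=0$ puts $\widehat\lambda$ in

$$\Lambda_n=\{\lambda\in\Lambda:\ |\lambda|_1\le\phi(0)/(2r_n)\}.$$

We take $\phi(0)>0$, since otherwise $\Lambda_n=\{0\}$.

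### 2.2. Assumptions

Let $\mu$ be a finite measure on $\mathcal X$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(\mu)$. Put $c_\mu=\min_j\|f_j\|$, assumed positive, and $L_\mu=\max_j\|f_j\|$.

**Condition 1.** *For some $C_{\Delta,\mu}<\infty$ and $0\le\beta<1$, every $\lambda\in\Lambda_n$ satisfies*

$$\|\mathsf f_\lambda-f_0\|\le C_{\Delta,\mu}\,\Delta_\phi^\beta(\lambda).\tag{4}$$

Here $0^0=1$. With $|\lambda|_0$ the number of nonzero coordinates of $\lambda$, set

$$T(\lambda)=\Big(\frac{8C_{\Delta,\mu}}{c_\mu}\Big)^{\frac1{1-\beta}}\big(r_n^2|\lambda|_0\big)^{\frac1{2-2\beta}}.\tag{5}$$

The oracle $\lambda^*$ of [14] minimizes $3\Delta_\phi+2T$ over $\Lambda_n$. The results of this section hold for any nonrandom $\lambda^*\in\Lambda_n$. Let $I^*$ be its support, let $s=|\lambda^*|_0$, and put

$$\rho^*=\max_{i\in I^*}\max_{j\ne i}\frac{|\langle f_i,f_j\rangle|}{\|f_i\|\,\|f_j\|},$$

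an empty maximum being zero.

**Condition 2.** *The dictionary satisfies*

$$12\rho^*sL_\mu\le c_\mu.\tag{6}$$

The condition printed in [14] is $12\rho^*s\le c_\mu$, which implies (6) whenever all $\|f_j\|\le1$. Without such a normalization the printed theorem is false, even if $\mu$ is the law of $X$ and $c_\mu=1$; see Section 4.4. The factor $L_\mu$ is lost in [14] in passing from display (27) to Lemma 7. When it is retained, that display yields Lemma 8 of [14] under $16\rho^*sL_\mu\le c_\mu$, which is more restrictive than (6).

### 2.3. Oracle inequality

Let $\varepsilon_n=\phi(0)/(nr_n)$, and define

$$G(\lambda)=(\widehat R_\phi-R_\phi)(\lambda)-(\widehat R_\phi-R_\phi)(\lambda^*),\qquad 
\widehat r=\sup_{\lambda\in\Lambda_n}\frac{|G(\lambda)|}{|\lambda-\lambda^*|_1+\varepsilon_n}.\tag{7}$$

**Theorem 1.** *Under Conditions 1 and 2, on the event $\widehat r\le r_n$,*

$$\Delta_\phi(\widehat\lambda)+r_n|\widehat\lambda-\lambda^*|_1\le3\Delta_\phi(\lambda^*)+2\Big(\frac{8C_{\Delta,\mu}}{c_\mu}\Big)^{\frac1{1-\beta}}\big(r_n^2|\lambda^*|_0\big)^{\frac1{2-2\beta}}+\frac{2\phi(0)}n.\tag{8}$$

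This is inequality (12) of [14], with the same constants.

### 2.4. Choice of the tuning parameter $r_n$

The next two lemmas need neither condition. Write $K=C_\phi C_F$.

**Lemma 2.** *For all $x>0$, $\ \mathbb P\{\widehat r\ge\mathbb E[\widehat r]+x\}\le\exp\{-nx^2/(2K^2)\}$.*

*Proof.* We argue as in [14]. McDiarmid's inequality [8] says that a function of $n$ independent variables, which moves by at most $c$ when any one variable is replaced, exceeds its mean by $x$ or more with probability at most $\exp\{-2x^2/(nc^2)\}$. It applies to $\widehat r$ with $c=2K/n$, because $|\phi(Y\mathsf f_\lambda(X))-\phi(Y\mathsf f_{\lambda^*}(X))|\le K|\lambda-\lambda^*|_1$. □

**Lemma 3.** *For all $M,n\ge1$,*

$$\mathbb E[\widehat r]\le2K\sqrt{\frac{2\log(4Mn)}n}.$$

Since $\log(4Mn)\le2\log\{2(M\vee n)\}$, this implies Lemma 3 of [14] with $2\sqrt2$ in place of 7 and without the remainder term. The following immediate consequence of Theorem 1 and the two lemmas therefore covers every tuning parameter allowed in Corollary 4 of [14].

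**Corollary 4.** *Suppose that Conditions 1 and 2 hold, $0<\delta<1$, and*

$$r_n\ge2K\sqrt{\frac{2\log(4Mn)}n}+K\sqrt{\frac{2\log(1/\delta)}n}.\tag{9}$$

*Then (8) has probability at least $1-\delta$.*

## 3. Example: generalized hinge loss

Let $d\le\tau\le1-d$ and $C_\Lambda<\infty$. The loss of Bartlett and Wegkamp [1] is

$$\phi_d(z)=\max\Big\{0,\ 1-z,\ 1-\frac{1-d}d\,z\Big\},$$

for which $C_\phi=(1-d)/d$ and $\phi_d(0)=1$. Suppose that for some $A\ge1$, $\alpha\ge0$ and all $t>0$,

$$\mathbb P\{|\eta(X)-d|\le t\}\le At^\alpha,\qquad\mathbb P\{|\eta(X)-(1-d)|\le t\}\le At^\alpha.\tag{10}$$

As in [10, 14], let $\mu$ have density $\eta(1-\eta)$ with respect to the law of $X$. With $H=1+C_\Lambda C_F$, the constants of [14] are

$$\beta=\frac\alpha{2+2\alpha},\qquad C_{\Delta,\mu}^2=H\,(4AH)^{\frac1{1+\alpha}}(2d)^{\frac\alpha{1+\alpha}}.\tag{11}$$

**Theorem 5.** *Let $\lambda^*$ minimize $3\Delta_{\phi_d}+2T$ over $\Lambda$, and assume (6), (9) and (10). With probability at least $1-\delta$,*

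$$R_\ell(\mathsf f_{\widehat\lambda})-R_\ell(f_0)+r_n|\widehat\lambda-\lambda^*|_1\le3\Delta_{\phi_d}(\lambda^*)+2\Big(\frac{8C_{\Delta,\mu}}{c_\mu}\Big)^{\frac{2+2\alpha}{2+\alpha}}\big(r_n^2|\lambda^*|_0\big)^{\frac{1+\alpha}{2+\alpha}}+\frac2n.$$

The choice $\delta=1/(M\vee n)$ gives the conclusion of Theorem 5 of [14].

## 4. Proofs

### 4.1. Proof of Theorem 1

Write $T=T(\lambda^*)$. Given $\lambda$, put

$$u=\lambda-\lambda^*,\qquad a=\sum_{j\in I^*}|u_j|,\qquad b=\sum_{j\notin I^*}|u_j|.$$

**Lemma 6.** *If (6) holds and both $\lambda$ and $\lambda^*$ satisfy (4), then*

$$r_n(7a-b)\le\max\{T,\Delta_\phi(\lambda)\}+\max\{T,\Delta_\phi(\lambda^*)\}.$$

*Proof.* Let $\xi_j=\operatorname{sgn}(u_j)\mathbf 1\{j\in I^*\}$ and $g=\sum_i\xi_if_i/\|f_i\|^2$. For every $j$,

$$|\langle g,f_j\rangle-\xi_j|\le\sum_{i\in I^*\setminus\{j\}}\frac{|\langle f_i,f_j\rangle|}{\|f_i\|^2}\le\frac{\rho^*sL_\mu}{c_\mu}\le\frac1{12}.$$

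Summing against the coefficients of $\mathsf f_u$, and then against those of $g$, gives

$$\langle g,\mathsf f_u\rangle\ge\frac{11a-b}{12},\qquad\|g\|^2\le\frac{13s}{12c_\mu^2}.$$

Since $\frac{84}{11}\sqrt{13/12}<8$, the Cauchy–Schwarz inequality yields

$$7a-b\le\frac7{11}(11a-b)\le\frac{84}{11}\|g\|\,\|\mathsf f_u\|\le\frac{8\sqrt s}{c_\mu}\|\mathsf f_u\|.$$

By the triangle inequality, (4) and (5), it follows that $r_n(7a-b)\le T^{1-\beta}\{\Delta_\phi^\beta(\lambda)+\Delta_\phi^\beta(\lambda^*)\}$. Finally, $T^{1-\beta}x^\beta\le\max\{T,x\}$ for $x\ge0$. □

Now take $\lambda=\widehat\lambda$, and note that $|\lambda^*|_1-|\widehat\lambda|_1\le a-b$. Because $\widehat\lambda$ minimizes (3), on the event $\widehat r\le r_n$ we have the usual basic inequality

$$\Delta_\phi(\widehat\lambda)-\Delta_\phi(\lambda^*)\le-G(\widehat\lambda)+2r_n(a-b)\le r_n(3a-b)+\frac{\phi(0)}n.$$

Double it and add $r_n|\widehat\lambda-\lambda^*|_1=r_n(a+b)$ to obtain

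$$2\Delta_\phi(\widehat\lambda)+r_n|\widehat\lambda-\lambda^*|_1\le2\Delta_\phi(\lambda^*)+r_n(7a-b)+\frac{2\phi(0)}n.$$

By Lemma 6, $r_n(7a-b)\le\Delta_\phi(\widehat\lambda)+\Delta_\phi(\lambda^*)+2T$, and (8) follows. □

### 4.2. Proof of Lemma 3

Suprema are over $\lambda\in\Lambda_n$, so $u=\lambda-\lambda^*$ satisfies $|u|_1\le\phi(0)/r_n=n\varepsilon_n$. For $t\ge0$ let

$$Z_\pm=\sup\{\pm G(\lambda)-t|u|_1\}.$$

Both variables are nonnegative, as the choice $\lambda=\lambda^*$ shows. Hence $|G(\lambda)|\le t|u|_1+Z_++Z_-$, and

$$\widehat r\le t+(Z_++Z_-)/\varepsilon_n.\tag{12}$$

Let $\psi_i(\lambda)=\phi(Y_i\mathsf f_\lambda(X_i))-\phi(Y_i\mathsf f_{\lambda^*}(X_i))$. Let $\psi_i'$ be the same function of an independent sample, and let $\sigma_i$ be independent uniform signs, independent of both samples. Jensen's inequality and the symmetry of $\psi_i-\psi_i'$ give

$$\mathbb E[Z_\pm]\le\mathbb E\sup\Big\{\frac1n\sum_i\sigma_i(\psi_i-\psi_i')(\lambda)-t|u|_1\Big\}\le\mathbb E\sup\Big\{\frac2n\sum_i\sigma_i\psi_i(\lambda)-t|u|_1\Big\}.\tag{13}$$

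In the last step, half of the offset is assigned to each sample.

Next comes the contraction step of [9]. If $h,\psi,\chi$ are bounded and $|\psi(\lambda)-\psi(\lambda')|\le|\chi(\lambda)-\chi(\lambda')|$ for all $\lambda,\lambda'$, then

$$\begin{aligned}\sup(h+\psi)+\sup(h-\psi)&\le\sup_{\lambda,\lambda'}\big\{h(\lambda)+h(\lambda')+|\chi(\lambda)-\chi(\lambda')|\big\}\\&=\sup(h+\chi)+\sup(h-\chi).\end{aligned}$$

Apply this to the average over each $\sigma_i$ in turn, with all other terms, including the offset, collected in $h$. It allows us to replace $\psi_i(\lambda)$ by $C_\phi\mathsf f_u(X_i)$ on the right of (13). With $W_j=(2C_\phi/n)\sum_i\sigma_if_j(X_i)$, Hölder's inequality now gives

$$\mathbb E[Z_\pm]\le\mathbb E\sup\Big\{\sum_ju_jW_j-t|u|_1\Big\}\le n\varepsilon_n\,\mathbb E\Big(\max_j|W_j|-t\Big)_+.\tag{14}$$

Put $v=2K/\sqrt n$ and let $\theta>0$. From $\cosh x\le e^{x^2/2}$ we get $\mathbb E[e^{\pm\theta W_j}]\le e^{\theta^2v^2/2}$. Since $x_+\le e^{\theta x-1}/\theta$, (12) and (14) imply

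$$\mathbb E[\widehat r]\le t+\frac{4Mn}\theta\exp\Big(\frac{\theta^2v^2}2-\theta t-1\Big).$$

With $N=\log(4Mn)>1$, choose $\theta=\sqrt{2N}/v$ and $t=(2N-1)/\theta$. The right side becomes $t+1/\theta=v\sqrt{2N}$. □

### 4.3. Proof of Theorem 5

We first verify the properties of $\phi_d$ that [14] takes from [1]. Fix $x$, write $\eta=\eta(x)$, and let $Q(z)=\eta\phi_d(z)+(1-\eta)\phi_d(-z)$. The function $d\,Q$ is convex and piecewise linear, with knots $-1,0,1$ and successive slopes

$$-(1-d)\eta,\qquad d-\eta,\qquad1-d-\eta,\qquad(1-d)(1-\eta).\tag{15}$$

Thus $f_0(x)$ minimizes $Q$, and $q(z)=Q(z)-Q(f_0(x))$ is nonnegative.

*Comparison of risks.* The values of $d\,Q$ at $-1,0,1$ are $\eta,d,1-\eta$, the conditional costs of the three decisions. If $z$ leads to the decision $k\in\{-1,0,1\}$, its conditional excess cost is therefore $d\,q(k)$. For $|z|\le1$, $q(z)$ interpolates between adjacent knots and gives $q(k)$ a weight of at least $\min\{\tau,1-\tau\}\ge d$. For $|z|>1$, $q(z)\ge q(k)$. In both cases $d\,q(k)\le q(z)$, so

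$$R_\ell(\mathsf f_\lambda)-R_\ell(f_0)\le\Delta_{\phi_d}(\lambda).\tag{16}$$

*Condition 1.* Let $m=\min\{|\eta-d|,|\eta-(1-d)|\}\le1/2$. Each slope in (15) has modulus at least $m\eta(1-\eta)$, whence $d\,q(z)\ge m\eta(1-\eta)|z-f_0(x)|$. For $\lambda\in\Lambda$ we have $|\mathsf f_\lambda-f_0|\le H$. Splitting according to whether $m>t$, and using (10), we find for every $t>0$ that

$$\|\mathsf f_\lambda-f_0\|^2\le H\int|\mathsf f_\lambda-f_0|\,\mathrm d\mu\le H\Big\{\frac{d\,\Delta_{\phi_d}(\lambda)}t+2AHt^\alpha\Big\}.$$

Take $t^{1+\alpha}=d\,\Delta_{\phi_d}(\lambda)/(2AH)$, or let $t\downarrow0$ if the excess risk is zero. This proves (4) on all of $\Lambda$ with the constants (11).

*Location of the oracle.* Comparison with $0$ gives $3\Delta_{\phi_d}(\lambda^*)+2T\le3\Delta_{\phi_d}(0)\le3$. Hence $T$, $\Delta_{\phi_d}(\lambda^*)$ and $\Delta_{\phi_d}(0)$ are all at most $3/2$. Lemma 6 with $\lambda=0$ yields $7r_n|\lambda^*|_1\le3$, so $\lambda^*\in\Lambda_n$.

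Corollary 4 now applies, and (16) completes the proof. □

### 4.4. The factor $L_\mu$ cannot be omitted

Let $X$ be uniform on $\{-1,1\}$, let $\mu$ be its law, and let $Y=1$. Take $\phi(z)=|1-z|$, $C_\Lambda=\infty$, $r_n=r=10^{-5}$ and

$$f_1(x)=1,\qquad f_2(x)=2+24x,\qquad f_3(x)=2-24x.$$

Then $f_0=1$ and $c_\mu=1$. On $\Lambda_n$ we have $\|\mathsf f_\lambda-f_0\|\le\sqrt2\,\Delta_\phi(\lambda)$ and $\Delta_\phi(\lambda)\le14/r$. So Condition 1 holds with $\beta=2/3$ and $C_{\Delta,\mu}=\sqrt2\,(14/r)^{1/3}$.

The vector $e_1=(1,0,0)$ has $2T(e_1)=2(8C_{\Delta,\mu}r)^3<r/2$. It is the only vector with one nonzero coordinate and zero excess risk, while $\Delta_\phi(0)=1$. Hence the oracle is $\lambda^*=e_1$. Since $\rho^*=2/\sqrt{580}<1/12$, the printed condition $12\rho^*s\le c_\mu$ holds.

Suppose that each value of $X$ makes up at least a quarter of the sample, and put $w=\lambda_1+2\lambda_2+2\lambda_3$. Then $\widehat R_\phi(\lambda)\ge|1-w|/2$, so the criterion (3) is at least

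$$r|1-w|+r|w|+r|\lambda_1|\ge r+r|\lambda_1|.$$

It equals $r$ at $(0,\frac14,\frac14)$, so every minimizer has $\widehat\lambda_1=0$. The left side of (8) is then at least $r$, whereas the right side is less than $r$ for $n\ge4/r$.

By the law of large numbers and Lemmas 2 and 3, this sampling event and the event $\widehat r<r$ both have probability tending to one. Thus the printed hypotheses do not imply (8).

## References

[1] P.L. Bartlett and M.H. Wegkamp (2008). Classification with a reject option using a hinge loss. *Journal of Machine Learning Research*, 9, 1823–1840.

[2] J. Beyhum and F. Portier (2022). High-dimensional nonconvex lasso-type $M$-estimators. arXiv:2204.05792.

[3] F. Bunea, A.B. Tsybakov and M.H. Wegkamp (2007). Sparse density estimation with $\ell_1$ penalties. *COLT 2007, Lecture Notes in Artificial Intelligence*, 4539, 530–543.

[4] E.J. Candès and Y. Plan (2010). A probabilistic and RIPless theory of compressed sensing. arXiv:1011.3854.

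[5] M. Ledoux and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

[6] T. Liang, A. Rakhlin and K. Sridharan (2015). Learning with square loss: localization through offset Rademacher complexity. arXiv:1502.06134.

[7] O.H. Madrid Padilla and S. Chatterjee (2020). Risk bounds for quantile trend filtering. arXiv:2007.07472.

[8] C. McDiarmid (1989). On the method of bounded differences. *Surveys in Combinatorics*, 148–188. Cambridge University Press.

[9] R. Meir and T. Zhang (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4, 839–860.

[10] B. Tarigan and S.A. van de Geer (2006). Classifiers of support vector machine type with $\ell_1$ complexity regularization. *Bernoulli*, 12(6), 1045–1076.

[11] S.A. van de Geer (2008). High-dimensional generalized linear models and the lasso. *Annals of Statistics*, 36(2), 614–645.

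[12] S.A. van de Geer (2012). Generic chaining and the $\ell_1$-penalty. arXiv:1205.3703.

[13] S.A. van de Geer and P. Bühlmann (2009). On the conditions used to prove oracle results for the Lasso. *Electronic Journal of Statistics*, 3, 1360–1392.

[14] M.H. Wegkamp (2007). Lasso type classifiers with a reject option. *Electronic Journal of Statistics*, 1, 155–168. arXiv:0705.2363.

[15] M.H. Wegkamp and M. Yuan (2011). Support vector machines with a reject option. *Bernoulli*, 17(4), 1368–1385.
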